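# The Communication Cost of Gluon: Receiving Cannot Be Compressed Until the Workers Outnumber the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon and Gluon measure their steps in the spectral norm, and several recent methods compress their messages to save communication. We determine how much any protocol can save when a node pays for the bits it receives. For $n$ nodes holding $L$-smooth non-convex functions of $d$ variables, the optimal cost of reaching an $\epsilon$-stationary point is $\tilde\Theta(R_n\,dL\Delta/\epsilon^2)$ bits per node. Here $\Delta$ is the initial gap and $R_n$ is the Rademacher average of the dual unit ball. The result holds in high dimension, for at least polylogarithmically many nodes, and for every norm that is 2-smooth up to logarithmic factors. For the Euclidean norm $R_n=1/\sqrt n$. For the norms of Muon and Gluon, $R_n=1$ until $n$ exceeds the total rank of the layers. In that range our bounds match up to an absolute constant, so no combination of compression, error feedback, sampling and local training improves on sending every update to every node.

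## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix through a linear minimization oracle (LMO) over a spectral-norm ball. Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) extend this rule to whole networks and other norms. Their guarantees are attractive because smoothness is measured in the chosen norm and no dimension factor appears in the deterministic rate.

At scale, these methods are applied to the distributed problem
$$\min_{X\in\mathbb R^d}\Big\{f(X):=\frac1n\sum_{\tau=1}^n f^\tau(X)\Big\},\tag{1}$$
where only node $\tau$ knows $f^\tau$. Gruntkowska et al. (2025) combined the LMO with error feedback. Qian et al. (2026) combined it with compressed gradient differences, as in MARINA (Gorbunov et al., 2021). They obtained costs of order $\sqrt n\,d/\epsilon^2$ with unbiased compressors and $nd/\epsilon^2$ with contraction compressors. Their analysis passes through the Euclidean norm and pays a norm-equivalence factor $\rho$, which is $\sqrt r$ for a layer of rank $r$. This leaves two questions. How much communication does problem (1) need in a non-Euclidean norm, and is the factor $\rho$ real?

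**Communication.** We use the coordinator model (Phillips et al., 2012; Braverman et al., 2013).

**Definition 1.1 (Protocol).** Each node knows its function exactly and has a private link to a server with no input. All parties share randomness and have unlimited computing power. The bits exchanged so far on a link determine which side sends the next bit on it. The server chooses the order in which links are served and outputs a point $\hat X$. The protocol is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat X)\|_\star\le\epsilon$ on every instance. Its *receiving cost* is the worst-case expected number of bits received by the nodes, divided by $n$. Its *total cost* counts both directions.

A synchronous protocol without a server, with polynomially many rounds, fits this model at an $O(\log(nd))$ overhead. Messages are routed through the server with their sender and round attached, and each node reports when it would next speak. A broadcast is charged once per recipient, as in Qian et al. (2026).

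**Geometry.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_\star$. For independent uniform signs $\varepsilon_j$, put
$$R_n:=\max_{\|x_1\|_\star,\dots,\|x_n\|_\star\le1}\ \mathbb E\Big\|\frac1n\sum_{j=1}^n\varepsilon_jx_j\Big\|_\star .$$

**Definition 1.2 (Gluon norm).** A *Gluon norm* is $\|X\|=\max_i\|X_i\|_{\rm op}/t_i$, with blocks $X_i\in\mathbb R^{m_i\times m_i'}$ and weights $t_i>0$. Its *total rank* is $r=\sum_i\min\{m_i,m_i'\}$.

Blocks may be columns or single entries, so this covers spectral, Euclidean, column-normalized and sign updates.

**Definition 1.3 (Regular norm; cf. Juditsky and Nemirovski, 2008).** A norm is *$\kappa$-regular* if it is within a factor 2 of a norm $N$ such that $\nabla(\frac12N^2)$ is $\kappa$-Lipschitz from $N$ to its dual.

**Earlier lower bounds.** Huang et al. (2022) treat methods that use a worst-case compressor as a black box. The closest results on the downlink are by Gruntkowska et al. (2024) and Tyurin (2025). They bound iterations or time for Euclidean methods whose messages are randomly sparsified. The bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) allow arbitrary messages, but grow only logarithmically in $1/\epsilon$. Hübler et al. (2026) and Zhang and Lin (2026) show that the rank enters Muon's sample complexity. Bounds on the number of gradients do not imply bounds on bits, since a protocol may exchange far fewer than $d$ bits per gradient.

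**Contributions.**

1. We prove a lower bound on the receiving cost of every protocol in every regular norm (Theorem 2.3). It holds even when nodes may send polynomially many bits for free. For Gluon norms it has no logarithmic loss.
2. We match it up to logarithms by a sampled variant of Gluon (Theorem 3.1). Table 1 lists the resulting costs.
3. We deduce that in spectral geometry receiving can be $\sqrt n$ times more expensive than sending (Section 2.1).

**Table 1.** Optimal receiving cost in units of $dL\Delta/\epsilon^2$, for $L^0=L$ and under the conditions of Corollary 3.2.

| Norm | Cost | Tight up to |
|---|---|---|
| Euclidean | $n^{-1/2}$ | logarithms |
| Schatten-$q$, $q\ge2$, rank $r$ | $\min\{n,r\}^{1/2-1/q}\,n^{-1/2}$ | logarithms |
| Gluon, $n\le r$ | $1$ | an absolute constant |
| Gluon, $n>r$ | $\sqrt{r/n}$ | logarithms |

## 2 A Lower Bound for All Protocols

We begin with the assumptions. Throughout, $n,d\ge2$, $\log$ is to base 2, and gradients are measured in $\|\cdot\|_\star$.

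**Assumption 2.1.** We have $f(0)-\inf f\le\Delta$, and for all $X,Y$,
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le\big(L^0+L^1\|\nabla f(X)\|_\star\big)\|X-Y\|.$$

**Assumption 2.2.** Each $\nabla f^\tau$ is $L$-Lipschitz and $\|\nabla f^\tau(0)\|_\star\le G_0$, where $L\ge L^0$ and $G_0\ge\sqrt{L\Delta}$.

The hard instance has a sequence of stages. To pass a stage, a protocol must learn a hidden sign vector. This vector is spread over the nodes in such a way that a small fraction of them learn nothing useful about it. Each node stores its share under a long address, among exponentially many decoys, and cannot identify the right share until it is told the address. Every stage therefore forces a constant fraction of the nodes to receive about $d$ bits. The quantity $R_n$ measures how much of the signal survives when the shares are averaged.

**Theorem 2.3.** There is an absolute constant $C_0$ with the following property. Put
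$$K_\star:=\min\{L^0,R_nL\}\,\Delta/\epsilon^2 .$$
Consider a protocol that is $\epsilon$-accurate under Assumptions 2.1 and 2.2, and exchanges at most $(nd)^{10}$ bits in expectation on every instance.

1. Let the norm be a Gluon norm of total rank $r$. If $\min\{n,r\}\ge C_0\log(nd)$ and $C_0\le K_\star\le d/\log(nd)$, then the receiving cost is at least $dK_\star/C_0$.
2. Let the norm be $\kappa$-regular, and put $\Lambda=(\kappa\log(nd))^{C_0}$. If $n\ge\Lambda$ and $\Lambda\le K_\star\le d$, then the receiving cost is at least $dK_\star/\Lambda$.

Some cap on sent bits is necessary, since otherwise the nodes could upload their functions. For the total cost the cap can be dropped, because a protocol that exceeds it already exceeds both bounds.

The proof is in Appendices A–C and draws on several earlier ideas. Chains of stages come from Carmon et al. (2020), and paths hidden among several players from Babichenko et al. (2019). Simulating a protocol by a query algorithm is the idea behind lifting theorems (Göös et al., 2017). Our shares combine coset coding (Ozarow and Wyner, 1984) with weakly biased signs, in the spirit of the Euclidean oracle bound of Peng et al. (2026).

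**Comparison with Compressed Gluon.** For one spectral layer, our instances satisfy all the assumptions of Qian et al. (2026), with zero noise, because the Frobenius norm is at most the nuclear norm. If their method is run through a server, each node receives one dense vector per step. For $n\le r$, Theorem 2.3 shows that no protocol can bring this below a constant fraction of what uncompressed Gluon needs. For $n\ge r$ and $L^0=L$, the bound is $\Omega(\rho\,dL\Delta/(\sqrt n\,\epsilon^2))$, so the factor $\rho$ is real.

### 2.1 Sending Is Cheaper than Receiving

Take one spectral layer with $n\le r$, $L^0=L$ and radius $\eta=\epsilon/(4L)$. Run Compressed Gluon with exact gradients, no momentum, and a full synchronization every $\lceil\sqrt n\rceil$ steps. Compress each gradient difference by averaging $\lceil r/\sqrt n\rceil$ unbiased rank-one samples, drawn in proportion to the singular values as in ATOMO (Wang et al., 2018).

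Each sample has Frobenius norm at most $L\eta$. The accumulated error therefore has Frobenius second moment at most $(L\eta)^2/r$, and expected nuclear norm at most $\epsilon/4$. By (6) below, $O(L\Delta/\epsilon^2)$ steps suffice. After the first gradient, a node sends only $O(d/\sqrt n)$ numbers per step on average. Theorem 2.3 shows that no such saving is possible in the other direction.

### 2.2 The Case $L^0=0$

Our hard instances have $L^1=0$, and the bound is void for $L^0=0$. Nothing is lost at this endpoint, because Assumption 2.1 with $L^0=0$ forces $f$ to be constant.

Indeed, we may take $L^1>0$. Fix $Y$ and $\delta>0$, and let $X$ minimize the coercive function $f(X)+\delta\ln(1+L^1\|X-Y\|)$. Then
$$\|\nabla f(Y)\|_\star\le(1+L^1\|X-Y\|)\,\|\nabla f(X)\|_\star\le\delta L^1,$$
and $\delta$ is arbitrary.

## 3 Gluon with Nested Sampling

To match the lower bound we contact few nodes in most steps. We use nested gradient differences (Zhou et al., 2018), so that each estimate contains only logarithmically many sampling errors. The triangle inequality then suffices to add them up in any norm.

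Let $\mathcal N$ be a $1/8$-net of the unit ball with at most $17^d$ points. Let $\tilde g^\tau(X)$ be the gradient of $f^\tau$ at a rounded copy of $X$, itself rounded. Both roundings are deterministic and their total error is at most $\epsilon/8$.

**Algorithm 1: Gluon with Nested Sampling**

Input: radius $\eta$, horizon $K$, depth $J$, and $X^0=0$. For $k=0,\dots,K-1$:

1. If $2^J$ divides $k$, set $g^k=\frac1n\sum_\tau\tilde g^\tau(X^k)$.
2. Otherwise let $2^j$ be the largest power of two dividing $k$. Draw $n_j=\lceil4^{j-J}n\rceil$ independent uniform nodes and set
$$g^k=g^{k-2^j}+\frac1{n_j}\sum_{\tau\text{ drawn}}\big(\tilde g^\tau(X^k)-\tilde g^\tau(X^{k-2^j})\big).$$
3. Set $X^{k+1}=X^k+\eta S^k$, where $S^k\in\arg\min_{S\in\mathcal N}\langle g^k,S\rangle$.

Output a uniformly random one of $X^0,\dots,X^{K-1}$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold in an arbitrary norm. With the parameters of Appendix D, Algorithm 1 is $\epsilon$-accurate and has total cost
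$$O\Big(d\log\Big(2+\frac{G_0}\epsilon\Big)\Big(1+\min\{L^0+L^1\epsilon,\ R_nL\log n\}\frac{\Delta}{\epsilon^2}\Big)\Big).$$
With $J=0$ it is $\epsilon$-accurate with receiving cost $O\big(d+d(L^0+L^1\epsilon)\Delta/\epsilon^2\big)$.

### 3.1 Communication Cost Analysis

Combining the two theorems gives the following.

**Corollary 3.2.** Let $L^1\epsilon\le L^0$, and let $G_0/\epsilon$ be polynomial in $nd$.

1. Under part 1 of Theorem 2.3 with $n\le r$, the optimal receiving cost is $\Theta(dL^0\Delta/\epsilon^2)$.
2. Under part 1, or under part 2 with $\kappa$ polylogarithmic, the optimal receiving and total costs are both $\tilde\Theta\big(d\min\{L^0,R_nL\}\Delta/\epsilon^2\big)$.

**Scope.** These are worst-case statements about heterogeneous functions with very long descriptions, and we have not optimized the constants. They do not rule out savings on structured objectives or when receiving is free. For several layers we assume joint smoothness in the Gluon norm. The layer-wise assumption of Qian et al. (2026) is more restrictive, since it makes $\nabla_if$ depend on $X_i$ alone.

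## Appendix A: Proofs for the Geometry

The letters $c,C$ denote absolute constants that may change from line to line. We fix a large absolute constant $C_1$, choose $C_0$ last, and put $B=(nd)^{20}$. We write $|\cdot|$ for the Euclidean norm and set
$$[g]:=\max\{\sup|g|,\ \sup\|\nabla g\|_\star,\ \mathrm{Lip}(\nabla g)\}.$$
Then $[gg']\le4[g][g']$. For finitely many functions with disjoint closed supports, $[\sum_i g_i]\le\max_i[g_i]$.

Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, with $|\chi'|\le2$. Put $b(y)=\chi(10|y|)$. Fix a smooth $\phi$ with $\phi(x)=x$ on $[-2,2]$, $0\le\phi'\le1$, and $\phi'=0$ outside $[-3,3]$. For a unit vector $w$,
$$y-\phi'(\langle w,y\rangle)w\ \text{ equals } y-w \text{ if } |y|\le2,\ \text{ and has norm at least 1 otherwise.}\tag{2}$$

### A.1 Two Lemmas

**Lemma A.1.** For $m\le n$ we have $\sqrt m\,R_m\le2\sqrt n\,R_n$. In particular $R_n\ge1/(2\sqrt n)$. For the norms in Table 1, the listed cost equals $R_n$ up to a factor 2, and the norms are $O(\log d)$-regular.

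*Proof.* Repeat each of $m$ extremal vectors $s=\lfloor n/m\rfloor\ge n/(2m)$ times and pad with zeros. A sum of $s$ signs is symmetric and has mean absolute value at least $\sqrt{s/2}$. Jensen's inequality gives $nR_n\ge\sqrt{s/2}\,mR_m$.

For a Gluon norm, rescale the blocks so that $t_i=1$. It is then the Schatten-$\infty$ norm of a block-diagonal matrix. The dual of a Schatten-$q$ norm lies between the Frobenius norm and $r^{1/2-1/q}$ times it, so $R_n\le r^{1/2-1/q}/\sqrt n$. The Clarkson–McCarthy inequality gives $R_n\le n^{-1/q}$. Diagonal matrix units give $R_m\ge m^{-1/q}$ for $m=\min\{n,r\}$, and the first claim transfers this to $R_n$.

Finally, half the squared Schatten-$q$ norm is $(q-1)$-smooth (Ball et al., 1994). All exponents $q\ge\max\{2,\log r\}$ give norms within a factor 2 of each other. ∎

The next lemma provides a large Euclidean subspace, and smooth functions whose near-stationary points reveal a sign vector.

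**Lemma A.2.** Under the hypotheses of Theorem 2.3 there is $\lambda\ge2$, with $\lambda\le C$ in part 1 and $\lambda\le(\kappa\log(nd))^C$ in part 2, for which the following objects exist.

(a) A subspace $\mathcal W\subset\mathbb R^d$ and a linear map $U:\mathbb R^{d_1}\to\mathbb R^d$ with $d_1\ge d/\lambda$, such that for all $u$ and all $v\in\mathcal W$,
$$\|Uu\|_\star\le|u|,\qquad\max\{|u|,\|v\|_\star\}\le C\|Uu+v\|_\star .$$

(b) A multiple $m$ of 80 with $C_1\log B\le m\le n/2$, and a set of *good* vectors $\theta\in\{\pm1\}^m$ that misses at most a fraction $1/(100d)$ of the cube.

(c) Functions $V,\psi_1,\dots,\psi_m$ with gradients in $\mathcal W$, such that $V\ge V(0)=0$, $\mathrm{Lip}(\nabla V)\le\lambda$ and $[\psi_j]\le\lambda\sqrt{m/n}/R_n$. For good $\theta$, the function $H_\theta=\frac1m\sum_j\theta_j\psi_j$ satisfies $[H_\theta]\le\lambda$.

(d) For each good $\theta$, a function $c_\theta:\mathbb R^d\to[0,1]$ with gradient in $\mathcal W$ and $[c_\theta]\le\lambda$. It equals 1 wherever $\|\nabla(V-H_\theta)\|_\star\le1/\lambda$. The supports of $c_\theta$ and $c_{\theta'}$ are disjoint if $\theta$ and $\theta'$ differ in at least $m/40$ places.

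*Proof.* The claims survive passing to a norm within a factor 2. In part 2 we may therefore assume that $\frac12\|\cdot\|_\star^2$ is $1/\kappa$-strongly convex.

**The Euclidean subspace.** We use the following theorem of Figiel et al. (1977). If $\mathbb E\|\sum\varepsilon_jx_j\|_\star^2\ge Q^{-1}\sum\|x_j\|_\star^2$ for all finite families, then some subspace $E$ of dimension $d_0\ge cd/Q$ has a Euclidean norm with $|u|/2\le\|u\|_\star\le|u|$. Strong convexity gives $Q=\kappa$. For Gluon norms $Q$ is absolute, since the nuclear norm has cotype 2 (Tomczak-Jaegermann, 1974).

We show that (a) holds for every $\mathcal W$ of dimension at most $c_2d_0$, where $c_2$ is a small absolute constant. Take a $1/2$-net of the unit sphere of $\mathcal W$ with at most $5^{\dim\mathcal W}$ points, and a norming functional for each point. These functionals have Euclidean norm at most 1 on $E$.

Let $E'\subset E$ be a random subspace of dimension $\lfloor d_0/400\rfloor$. By concentration on the sphere, each functional has norm at most $1/8$ on $E'$, except with probability $e^{-cd_0}$. Fix an $E'$ that works for all of them. For $u\in E'$ and $v\in\mathcal W$,
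$$\|u+v\|_\star\ge\max\{\|v\|_\star/2-|u|/8,\ |u|/2-\|v\|_\star\}\ge|u|/12 .$$
Let $U$ be a Euclidean isometry onto $E'$. This proves (a).

**Case 1: Gluon norms.** Let $m$ be the largest multiple of 80 not exceeding $\min\{r,n/2,c_2d_0\}$. Then $m\ge c\min\{n,r\}$, so (b) holds with every $\theta$ good, and $\sqrt{m/n}\ge cR_n$. Let $x_1,\dots,x_m$ be diagonal matrix units and $\mathcal W$ their span. On $\mathcal W$ the dual norm is the $\ell_1$ norm. With $\xi_j=\langle x_j,X\rangle$, put
$$V=\frac1{2m}\sum_j\xi_j^2,\qquad\psi_j=\phi(\xi_j),\qquad\Gamma_\theta=\frac1m\sum_j\big(1-b(\xi_j-\theta_j)\big),\qquad c_\theta=\chi(200\,\Gamma_\theta).$$
By (2),
$$\|\nabla(V-H_\theta)\|_\star\ge\frac1m\sum_j\min\{1,|\xi_j-\theta_j|\}\ge\Gamma_\theta/10 .$$
If $\theta,\theta'$ differ in $m/40$ places, then $\Gamma_\theta+\Gamma_{\theta'}\ge1/40$, whereas $\Gamma_\theta\le1/100$ on the support of $c_\theta$. This gives (c) and (d).

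**Case 2: regular norms.** We use Theorem 17 of Mendelson and Vershynin (2003). Suppose $n$ vectors in the unit ball satisfy $\mathbb E\|\sum g_jx_j\|_\star\ge\delta n$, with $g_j$ standard Gaussian. Then there are $\nu\in(c\delta,1)$ and $m_0$ of these vectors such that
$$\Big\|\sum_j a_jx_j\Big\|_\star\ge\nu\sum_j|a_j|\quad\text{for all }a,\tag{3}$$
and $\nu\sqrt{m_0/n}\,\log^{1.6}(2/\nu)\ge c\delta$. We apply this with $\delta=\sqrt{2/\pi}\,R_n\ge c/\sqrt n$.

Let $m_-=80\lceil C_1\log B\rceil$. If $m_0\ge m_-$, keep $m$ of the vectors, where $m$ is the largest multiple of 80 not exceeding $\min\{m_0,n/2,c_2d_0\}$. Since $m_0\le\min\{n,d\}$, we have $m\ge cm_0/\kappa$. If $m_0<m_-$, then $R_n\sqrt n$ is polylogarithmic. In that case take instead $m=m_-$ vectors of an Auerbach basis, which satisfy (3) with $\nu=1/m$. Either way,
$$\nu\sqrt{m/n}\ge R_n/(\kappa\log(nd))^C .$$
Let $\mathcal W$ be the span of these $m$ vectors.

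Put $Z=C\sqrt{\log d}\,R_n\sqrt{mn}$ and $v_\theta=Z^{-1}\sum_j\theta_jx_j$. Call $\theta$ good if $\|v_\theta\|_\star\le1$. By Lemma A.1, both $\mathbb E\|\sum\theta_jx_j\|_\star$ and $\sqrt m$ are at most $2R_n\sqrt{mn}$. The bounded differences inequality then gives (b). By (3), sign vectors at distance at least $m/40$ satisfy
$$\|v_\theta-v_{\theta'}\|_\star\ge\delta_0:=\min\{1,\nu m/(20Z)\}\ge(\kappa\log(nd))^{-C}.$$

Define $V(X)=\max_{v\in\mathcal W}\{\langle v,X\rangle-\frac12\|v\|_\star^2\}$ and $N=\sqrt{2V}$. The maximizer is $\nabla V(X)$. It is $\kappa$-Lipschitz in $X$ and has norm $N(X)$. Also $|\langle v,X\rangle|\le\|v\|_\star N(X)$ for $v\in\mathcal W$. With $\mu=\delta_0^2/(20\kappa)$, put
$$\psi_j=\frac mZ\,\chi(N/6)\langle x_j,X\rangle,\qquad\Gamma_\theta=V-\langle v_\theta,X\rangle+\tfrac12\|v_\theta\|_\star^2,\qquad c_\theta=\chi(\Gamma_\theta/\mu).$$
Then $H_\theta=\chi(N/6)\langle v_\theta,X\rangle$. Since $[\chi(N/6)\langle v,\cdot\rangle]\le C\kappa\|v\|_\star$ for $v\in\mathcal W$, (c) follows.

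Strong convexity gives $\Gamma_\theta\ge\|\nabla V-v_\theta\|_\star^2/(2\kappa)$. Hence $\|\nabla V-v_\theta\|_\star<\delta_0/2$ on the support of $c_\theta$. This proves disjointness and $[c_\theta]\le C\kappa/\mu^2$.

Finally, suppose $\|\nabla(V-H_\theta)(X)\|_\star\le\mu/4$. Since $\|\nabla H_\theta\|_\star\le5$ everywhere, we get $N(X)<6$, and so $\nabla H_\theta(X)=v_\theta$. For $v=\nabla V(X)$ we then have $N(X)=\|v\|_\star\le2$, and
$$\Gamma_\theta(X)=\langle v-v_\theta,X\rangle+\tfrac12\big(\|v_\theta\|_\star^2-\|v\|_\star^2\big)\le4\|v-v_\theta\|_\star\le\mu .$$
Thus $c_\theta(X)=1$, which completes (d). ∎

## Appendix B: Proofs for a Discrete Search Problem

Let $m$ be as in Lemma A.2. Let $s$ be the largest perfect square with $ms\le n/2$, so that $ms\ge n/8$. We call $ms$ of the nodes *holders* and split them into $m$ groups of size $s$. Holder $\tau$ belongs to group $j(\tau)$. The other nodes are *guides*.

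To *share* $\theta\in\{\pm1\}^m$, give each group $j$, independently, a uniformly random arrangement of $s$ signs with sum $\theta_j\sqrt s$. Put $h=\lceil25\log B\rceil$ and call the elements of $\{0,1\}^h$ *keys*.

### B.1 A Lemma on the Shares

**Lemma B.1.** There are a set $\mathcal C\subset\{\pm1\}^m$ with pairwise distances at least $m/40$, and a map $k$ from $\mathcal C$ to keys, with the following properties for uniform $\theta\in\mathcal C$.

1. The vector $\theta$ is good with probability at least $1-1/(100d)$.
2. The key $k(\theta)$ and any single share are independent and uniform.
3. Suppose an algorithm adaptively reads at most $10^{-8}ms$ shares. Then its observations and $k(\theta)$ are jointly within total variation $B^{-3}$ of an independent pair with a uniform key.

*Proof.* Take a random binary matrix with $m/4+h\le m/2$ rows and $m$ columns. At most $2^{0.17m}$ words have weight at most $m/40$. By a union bound, we can fix the matrix so that no nonzero combination of rows is such a word, and no such nonzero word is orthogonal to the first $m/4$ rows.

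Let $\mathcal C$ be a translate of the row space, written in signs, and let $k$ return the last $h$ coefficients. Given the key, any $m/40$ coordinates of $\theta$ are uniform. This gives property 2. Averaging over translates gives one with property 1.

For property 3, exchangeability lets us assume that the shares of each group are read in a fixed order. Put $s_0=\lfloor80\cdot10^{-8}s\rfloor$. After $i<s_0$ reads, the remaining sum has second moment at most $s+i$. By the chain rule, the first $s_0$ shares have relative entropy at most
$$\sum_{i<s_0}\frac{s+i}{(s-i)^2}\le\frac{8s_0}s$$
from uniform signs. By Pinsker's inequality, their laws under $\theta_j=1$ and $\theta_j=-1$ are within total variation $1/160$.

So these shares can be generated by looking at $\theta_j$ only with probability $1/160$, independently over $j$ and of $\theta$. Except with probability $e^{-m/12800}\le B^{-3}$, this looks at no more than $m/80$ coordinates. The algorithm reads beyond the first $s_0$ shares in at most $m/80$ groups, and we look at these coordinates too. Adaptive queries to at most $m/40$ coordinates return uniform signs whatever the key is. ∎

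### B.2 The Search Problem

Fix integers $1\le T\le d$ and $D\ge C_1\log B$. Call the elements of $\{0,1\}^{3D}$ *addresses*. Independently draw uniform addresses $w_1,\dots,w_{T+1}$ and uniform $\theta_1,\dots,\theta_T\in\mathcal C$. Put $k_t=k(\theta_t)$, and let $\sigma_{\tau,t}$ be the shares of $\theta_t$. Together these variables form the *secret*.

Each node has slots $1,\dots,2T$ with the following *true items*.

| Node | Slot $2t-1$ | Slot $2t$ |
|---|---|---|
| Holder $\tau$ | $(w_t,\sigma_{\tau,t})$ | $k_t$ |
| Guide | empty | $(k_t,w_{t+1})$ |

Guides are also given $w_1$. In each nonempty slot the node receives a list, of length $2^D$ in odd slots and $B^{12}$ in even slots. The true item sits at a uniform position. The other entries, called *decoys*, are independent and uniform over the same alphabet. By Lemma B.1, the true items of any one node are independent and uniform.

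**Proposition B.2.** For every deterministic protocol that exchanges at most $B$ bits, the probability that the server outputs $k_T$ while the nodes receive fewer than $cnTD$ bits in total is at most $0.1$.

*Proof.* A *view* is a bit string on one link. For a view $v$, let $a^i_\tau(v)$ be the probability that node $\tau$ produces its bits of $v$ when fed the server's bits of $v$. Here its true items are planted in slots $1,\dots,i$, and its later lists are entirely uniform. This is a function of its true items up to slot $i$, and of $w_1$ for a guide. Averaging over the $i$-th item gives $a^{i-1}_\tau(v)$.

Given the secret, the nodes' inputs are independent. Hence a transcript prefix $\pi$ consistent with the server's strategy, with views $\pi_\tau$, has probability $\prod_\tau a_\tau^{2T}(\pi_\tau)$.

**Step 1: one item rarely matters.** Put $\zeta=4^{-B}$ and $\tilde a=a+\zeta$. Fix $\tau$, $v$, a slot $i$ with list length $M\ge B^{12}$, and the earlier items.

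Let the lists from slot $i$ on be uniform, and condition on the node producing $v$. List $i$ then has relative entropy at most $\ln(1/a^{i-1})$ from uniform. By superadditivity and convexity, a random entry of it has relative entropy at most $\ln(1/a^{i-1})/M$. The density of that entry is $a^i/a^{i-1}$. By Pinsker's inequality, averaging over item $i$,
$$\mathbb E|a^i-a^{i-1}|\le a^{i-1}\sqrt{2\ln(1/a^{i-1})/M}\le2\sqrt{B/M}\;\tilde a^{i-1}.$$

Call $\tau$ *sensitive* in slot $i$ at $v$ if $|a^i(v)-a^{i-1}(v)|>\tilde a^{i-1}(v)/B$. In an odd slot we also call it sensitive if this holds after flipping the share in that slot, so that sensitivity does not depend on this share.

Call $\tau$ *awake* in slot $i$ at $v$ if it is sensitive at a one-bit extension of $v$ or of a prefix of $v$. A node is never sensitive at the empty view, it wakes before it becomes sensitive, and it stays awake. For $|v|\le B$, Markov's inequality and a union bound over $2(B+1)$ views give
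$$\mathbb P(\text{awake})\le M^{-1/4},\qquad\mathbb E\big[\tilde a^i(v)\mathbf 1_{\rm awake}\big]\le M^{-1/4}\,\tilde a^{i-1}(v).\tag{4}$$
Indeed, both factors are at most $12B^{5/2}M^{-1/2}\le M^{-1/4}$.

**Step 2: every stage wakes many holders.** Put $q=\lfloor10^{-8}ms\rfloor-1\ge cn$. Fix $t$ and let $i=2t-1$. Let $\mathcal E_t$ be the event that the output is $k_T$ and at most $q$ holders end awake in slot $i$. We show that $\mathbb P(\mathcal E_t)\le B^{-2}$.

Consider a simulator that knows $w_1,\dots,w_t$ and all keys and shares of stages before $t$. It runs the server and generates the nodes' bits itself. At view $v$ it draws node $\tau$'s next bit $x$ with probability $a^{i-1}_\tau(vx)/a^{i-1}_\tau(v)$, unless $\tau$ is awake in slot $i$. In that case it reads $\sigma_{\tau,t}$ and uses $a^i_\tau(vx)/a^i_\tau(v)$. If a denominator vanishes, it draws arbitrarily. It stops when the protocol ends or more than $q$ holders are awake in slot $i$. Thus it reads at most $q$ shares.

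Fix the secret. Call a prefix *critical* if at most $q$ holders are awake in slot $i$ there, and it is the first prefix on its path at which one of the following holds:

- some node is awake in a slot after $i$;
- the protocol ends with output $k_T$.

On $\mathcal E_t$ the run passes through a critical prefix.

Let $\pi$ be critical. No node is sensitive at $\pi_\tau$ in a slot after $i$, so
$$\tilde a_\tau^{2T}(\pi_\tau)\le(1+1/B)^{2T-i}\,\tilde a^i_\tau(\pi_\tau).$$
Let $s_\tau$ be the product of the probabilities with which the simulator draws node $\tau$'s bits in $\pi$. Let $v$ be the shortest prefix of $\pi_\tau$ at which $\tau$ is awake in slot $i$, or $\pi_\tau$ if there is none. If $a^i_\tau(v)>0$, then
$$s_\tau=a_\tau^{i-1}(v)\,a_\tau^i(\pi_\tau)/a_\tau^i(v).$$
Since $\tau$ is not sensitive in slot $i$ at $v$, this gives $\tilde a^i_\tau(\pi_\tau)\le(1+1/B)(s_\tau+\zeta)$. The same bound is trivial if $a^i_\tau(v)=0$. Therefore
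$$\mathbb P(\pi\mid\text{secret})\le(1+1/B)^{2Tn}\prod_\tau(s_\tau+\zeta)\le2\,\mathbb P_{\rm sim}(\pi\mid\text{secret})+4n\zeta.\tag{5}$$

It remains to bound the probability that the simulator reaches a critical prefix. Fix a node $\tau$ and a slot $i'>i$. If $\tau$ is a holder, let the simulator also read $\sigma_{\tau,t}$ at the end. By Lemma B.1, up to an error $B^{-3}$ we may treat $k_t$ as uniform and independent of everything the simulator knows. The later stages are independent of both.

Node $\tau$'s item in slot $i'$ is then uniform given its earlier items and the simulated transcript. By (4), it ends awake in slot $i'$ with probability at most $2B^{-3}$. Likewise, the simulated output equals $k_T$ with probability at most $2B^{-3}$. Summing (5) over critical prefixes and averaging over the secret gives
$$\mathbb P(\mathcal E_t)\le4(2nT+1)B^{-3}+2^{B+1}\cdot4n\zeta\le B^{-2}.$$

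**Step 3: waking costs received bits.** Fix a holder $\tau$ and a string $x$ of length $\ell$. Feed $x$ to the node until it needs a further bit or $B$ bits have been exchanged. Let $v(x)$ be the resulting view. It has at most $2^B$ possible values $v$, and $\sum_va_\tau^0(v)=1$.

Let $I$ be a set of $p$ odd slots. Integrate out the node's items from last to first, using (4) in the slots of $I$. This gives
$$\mathbb P(\text{awake at }v(x)\text{ in all of }I)\le2^{-Dp/4}\sum_v\tilde a^0_\tau(v)\le2\cdot2^{-Dp/4}.$$
There are at most $T^p\le2^{Dp/8}$ sets $I$. Take $p=\lceil8(2\ell+\log B)/D\rceil$, and sum over $I$, over all strings $x$, and over $\tau$.

The actual view of a holder that receives $x$ is a prefix of $v(x)$. So, except with probability $4n/B$, each holder that receives $\ell_\tau$ bits ends awake in fewer than $8(2\ell_\tau+\log B)/D$ odd slots.

Outside this exception and the events $\mathcal E_t$, a correct output implies
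$$qT\le\frac8D\sum_\tau(2\ell_\tau+\log B).$$
Since $D\ge C_1\log B$ with $C_1$ large, we get $\sum_\tau\ell_\tau\ge cnTD$. The excluded events have probability at most $TB^{-2}+4n/B\le0.1$. ∎

## Appendix C: Proofs for the Lower Bound

We now encode the search problem in smooth functions. Assume $18D+6hT\le d_1$, and restrict $U$ to that many coordinates. Write
$$U^\top X=(z,y_1,\dots,y_T),\qquad z\in\mathbb R^{18D},\quad y_t\in\mathbb R^{6h}.$$
By Lemma A.2(a), $|U^\top X|\le\|X\|$. By the Gilbert–Varshamov bound, we may identify addresses and keys with unit vectors in these spaces at mutual distance at least 1.

### C.1 Two Lemmas

The first lemma selects the earliest unfinished stage, with smoothness independent of $T$. This allows all stages to reuse the coordinates $z$.

**Lemma C.1.** Let $\vartheta_t(y_t)$ be smooth functions with gradient and Hessian bounded by an absolute constant. Put $p_t=\cos^2\vartheta_t\prod_{u<t}\sin^2\vartheta_u$. Then $[\sum_tp_t\Phi_t]\le C\max_t[\Phi_t]$ for any functions $\Phi_t$.

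*Proof.* Consider the unit vector $\Xi=\bigotimes_t(\sin\vartheta_t,\cos\vartheta_t)$. We have $\sum_tp_t\Phi_t=\langle\Xi,\boldsymbol\Phi\,\Xi\rangle$ for a diagonal matrix $\boldsymbol\Phi$ with entries among $\Phi_1,\dots,\Phi_T,0$.

Along a line of unit speed, $\sum_t|\dot y_t|^2\le1$. Hence $\sum_t\dot\vartheta_t^2\le C$ and $\sum_t|\ddot\vartheta_t|\le C$. Rotating different sets of tensor factors by a right angle gives orthonormal vectors, so
$$|\dot\Xi|^2=\sum_t\dot\vartheta_t^2\le C,\qquad|\ddot\Xi|\le\sum_t|\ddot\vartheta_t|+\sum_t\dot\vartheta_t^2+2\Big(\sum_{t<u}\dot\vartheta_t^2\dot\vartheta_u^2\Big)^{1/2}\le C.$$
The product rule bounds the first directional derivatives everywhere and the second ones almost everywhere. Polarization then bounds the Hessian. ∎

Let $\mathcal K^\tau_t$ be the keys in node $\tau$'s list in slot $2t$. Define $p_t^\tau$ as in Lemma C.1, with $\vartheta_t=\frac\pi2\sum_{k\in\mathcal K^\tau_t}b(y_t-k)$. Put
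$$P_t=\sum_{\theta\in\mathcal C\text{ good}}c_\theta(X)\,\phi(\langle k(\theta),y_t\rangle),$$
and
$$I_t^\tau=\begin{cases}\dfrac{\alpha_2n}{n-ms}\displaystyle\sum_{(k,w)\text{ in slot }2t-2}b(y_{t-1}-k)\,\phi(\langle w,z\rangle)&\text{for a guide},\\[3ex]\dfrac{n}{m\sqrt s}\displaystyle\sum_{(w,\sigma)\text{ in slot }2t-1}b(z-w)\,\sigma\,\psi_{j(\tau)}(X)&\text{for a holder}.\end{cases}$$
For a guide and $t=1$, the sum is replaced by $\phi(\langle w_1,z\rangle)$.

Fix a smooth radial function $\omega$ with values in $[0,1]$. It is nonincreasing in $|y|$, vanishes for $|y|\ge0.4$, and has $|\nabla\omega|\ge1$ for $0.1\le|y|\le0.2$. With $S^\tau=\sum_tp_t^\tau(\alpha_1P_t+I^\tau_t)$, node $\tau$'s function is
$$F^\tau=\frac{\alpha_2}2|z|^2+V+\frac{\alpha_1}2\sum_t|y_t|^2-\alpha_3\sum_t\sum_{k\in\mathcal K_t^\tau}\omega(y_t-k)-S^\tau .$$
Here $\alpha_1=1/(6\lambda^2)$, $\alpha_2=210\lambda$, and $\alpha_3$ is a large absolute multiple of $\lambda$. This function depends only on the node's own input. Let $F=\frac1n\sum_\tau F^\tau$.

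Call the input *valid* if all $\theta_t$ are good, and if all listed keys and all addresses in the holders' lists are distinct, apart from the planted copies of each $k_t$ and $w_t$. By Lemma B.1 and a union bound over pairs, the input is valid with probability at least $0.98$.

**Lemma C.2.** There is $A\le\lambda^C$ such that for $n\ge\lambda^C$ and every valid input:

1. $\mathrm{Lip}(\nabla F)\le A$ and $\mathrm{Lip}(\nabla F^\tau)\le A/R_n$.
2. $F(0)-\inf F\le AT$ and $\|\nabla F^\tau(0)\|_\star\le A$.
3. If $\|\nabla F(X)\|_\star\le1/A$, then $|y_T-k_T|\le0.1$.

*Proof.* The summands of $P_t$ have disjoint supports, and so do those of $I_t^\tau$. Since $n/(m\sqrt s)\le\sqrt{8n/m}$, Lemmas A.2 and C.1 give $[S^\tau]\le C\lambda/R_n$. The terms containing $\omega$ have a block-diagonal Hessian in $(y_t)$, bounded by $C\alpha_3$. This proves the bound on $\mathrm{Lip}(\nabla F^\tau)$.

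**Removing the decoys.** A bar denotes the same formula with all decoys deleted. The shares of group $j$ sum to $\theta_{t,j}\sqrt s$, so
$$\bar F=\frac{\alpha_2}2|z|^2+V+\frac{\alpha_1}2\sum_t|y_t|^2-\alpha_3\sum_t\omega(y_t-k_t)-\sum_t\bar p_t\Phi_t,$$
$$\Phi_t=\alpha_1P_t+\alpha_2\,b(y_{t-1}-k_{t-1})\,\phi(\langle w_t,z\rangle)+b(z-w_t)H_{\theta_t}.$$
For $t=1$ the factor $b(y_0-k_0)$ means 1. By Lemma C.1, $[\sum_t\bar p_t\Phi_t]\le C\lambda$.

We claim that near any $X$, we have $S^\tau=\bar S^\tau$ for all but two nodes. Let $u$ be the first stage, if any, at which $y_u$ is within $0.2$ of a decoy key of that stage. Exactly one node owns this decoy. For every other node, near $X$, we have $p_t^\tau=\bar p_t$ for all $t$, and both vanish for $t>u$. Every other guide also has $I^\tau_t=\bar I^\tau_t$ for $t\le u$. If there is no such $u$, these equalities hold for all $t$. Finally, $z$ is within $0.2$ of at most one decoy address of one holder. This proves the claim.

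It follows that
$$\Big[\frac1n\sum_\tau(S^\tau-\bar S^\tau)\Big]\le\frac{C\lambda}{nR_n}\le\frac{C\lambda}{\sqrt n}.$$
For each $t$, the decoy terms $\omega(y_t-k)$ of all nodes have disjoint supports. They change the Hessian of $F$, and its gradient in each $y_t$, by at most $C\lambda/n$. Claim 1 follows, as does $F(0)-\inf F\le C\lambda T$. Near $X=0$ the holders' terms $I^\tau_t$ and all $\omega$ terms vanish, so $\|\nabla F^\tau(0)\|_\star\le C\lambda$. This proves claim 2.

**Excluding other stationary points.** Each gradient above decomposes uniquely as $U(\nabla_z,\nabla_{y_1},\dots,\nabla_{y_T})+\nabla_{\mathcal W}$ with $\nabla_{\mathcal W}\in\mathcal W$. By Lemma A.2(a), each component is bounded by $C$ times the dual norm of the gradient.

Suppose $|y_t-k_t|>0.1$ for some $t$, and take the first such $t$. We show that some component of $\nabla\bar F$ has norm at least $\alpha_1/5$.

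*Case 1: $|y_t-k_t|\le0.2$.* Then $|\nabla_{y_t}\bar F|\ge\alpha_3-1.2\alpha_1-C\lambda\ge1$, by the choice of $\alpha_3$.

In the remaining cases $|y_t-k_t|>0.2$. Then $\bar p_t=1$ and all other $\bar p_u=0$. These are extreme values, so all $\nabla\bar p_u$ vanish. Also $b(y_{t-1}-k_{t-1})=1$.

*Case 2: $|z-w_t|>0.1$.* By (2), $|\nabla_z\bar F|\ge0.1\alpha_2-20\lambda\ge1$.

*Case 3: $|z-w_t|\le0.1$ and $c_{\theta_t}(X)<1$.* By Lemma A.2(d),
$$\|\nabla_{\mathcal W}\bar F\|_\star\ge\|\nabla(V-H_{\theta_t})\|_\star-3\lambda\alpha_1\ge\frac1{2\lambda}.$$

*Case 4: $|z-w_t|\le0.1$ and $c_{\theta_t}(X)=1$.* The other $c_\theta$ with $\theta\in\mathcal C$ vanish, so
$$\nabla_{y_t}\bar F=\alpha_1\big(y_t-\phi'(\langle k_t,y_t\rangle)k_t\big)-\alpha_3\nabla\omega(y_t-k_t).$$
If $|y_t|\le2$, both terms are nonnegative multiples of $y_t-k_t$, and the norm is at least $\alpha_1/5$. Otherwise the second term vanishes, and the first has norm at least $\alpha_1$ by (2).

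The decoys change each component by at most $C\lambda/\sqrt n\le\alpha_1/10$. Hence $\|\nabla F(X)\|_\star\ge c\alpha_1$, which proves claim 3. ∎

### C.2 Proof of Theorem 2.3

Put $\ell=\min\{L^0,R_nL\}$ and $\varrho=10A^2\epsilon/\ell$. Choose
$$D=\Big\lfloor\frac{d_1}{36}\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac{K_\star}{100A^4},\ \frac{d_1}{12h}\Big\}\Big\rfloor,\qquad f^\tau(X)=10A\epsilon\varrho\,F^\tau(X/\varrho).$$
For $C_0$ large, the hypotheses give $T\ge1$, $D\ge C_1\log B$ and $n\ge\lambda^C$. They also give $TD\ge c\,dK_\star$ in part 1, and $TD\ge dK_\star/(\kappa\log(nd))^C$ in part 2.

By Lemma C.2, on valid inputs $\nabla f$ is $\ell$-Lipschitz and each $\nabla f^\tau$ is $L$-Lipschitz. The initial gap is at most $100A^4\epsilon^2T/\ell\le\Delta$, and $\|\nabla f^\tau(0)\|_\star\le10A^2\epsilon\le\sqrt{L\Delta}$. So Assumptions 2.1 and 2.2 hold. Moreover, a point with $\|\nabla f(X)\|_\star\le10\epsilon$ reveals $k_T$ as the key nearest to $y_T$.

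Run the given protocol on these functions, extending it arbitrarily to invalid inputs. Stop it after $B$ bits and decode a key from its output. By Markov's inequality, with probability at least $0.85$ the input is valid, the protocol finishes, and the key is $k_T$.

Apply Proposition B.2 for each value of the randomness. With probability at least $0.75$, the input is valid and the nodes receive at least $cnTD$ bits. Hence on some valid instance they receive at least $cnTD/2$ bits in expectation. Dividing by $n$ proves both parts. ∎

## Appendix D: Proof of Theorem 3.1

Put $\ell=L^0+L^1\epsilon$. We may assume $\ell\le L$, since Assumption 2.1 also holds with the pair $(L,0)$. Take $\eta=\epsilon/(4\ell)$ and $K=\lceil8\Delta/(\eta\epsilon)\rceil$. Let $J$ be the largest nonnegative integer with $J2^J\le\ell/(16R_nL)$.

**Descent.** Let $e_k=\|g^k-\nabla f(X^k)\|_\star$. The choice of $S^k$ gives
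$$\langle\nabla f(X^k),S^k\rangle\le-\tfrac78\|\nabla f(X^k)\|_\star+2e_k .$$
Since $\eta L^0\le\epsilon/4$ and $\eta L^1\le1/4$, Assumption 2.1 yields
$$\tfrac34\|\nabla f(X^k)\|_\star\le\frac{f(X^k)-f(X^{k+1})}\eta+2e_k+\frac\epsilon8.\tag{6}$$
Averaging over $k$ shows that the output is $\epsilon$-accurate whenever $\mathbb Ee_k\le\epsilon/4$ for all $k$.

**Sampling error.** A difference at level $j$ has norm at most $2^jL\eta+\epsilon/4\le2^{j+1}L\eta$. Condition on the past. By symmetrization and Lemma A.1, the expected error of its sample mean is at most
$$2R_{n_j}\cdot2^{j+1}L\eta\le8\cdot2^JR_nL\eta .$$
The estimate $g^k$ contains at most $J$ such errors, one for each nonzero binary digit of $k\bmod2^J$. The rounded gradients telescope, so rounding contributes only once. Thus
$$\mathbb Ee_k\le8J2^JR_nL\eta+\epsilon/8\le\epsilon/4 .$$
The same bound holds for the choice $J=0$.

**Cost.** Lemma A.1 gives $2^J\le\sqrt n$. The number of contacts with nodes in a block of $2^J$ steps is therefore
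$$n+\sum_{j<J}2^{J-j-1}n_j\le3n .$$
By the maximality of $J$, we have $2^{-J}\le\min\{1,32(J+1)R_nL/\ell\}$. So there are $O(1+\min\{\ell,R_nL\log n\}\Delta/\epsilon^2)$ blocks.

A contact exchanges at most two points and two gradients. The points have norm at most $8\Delta/\epsilon$ and are rounded to accuracy $\epsilon/(16L)$. The gradients have norm at most $G_0+8L\Delta/\epsilon$ and are rounded to accuracy $\epsilon/16$. By the volume bound for nets and $L\Delta\le G_0^2$, each contact takes $O(d\log(2+G_0/\epsilon))$ bits. This proves the first bound.

For $J=0$, the server only needs to send $S^k\in\mathcal N$ to each node, which takes at most $5d$ bits per step. This proves the second bound. ∎
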